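\documentclass{article}
\usepackage[a4paper,margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{df}{Definition}[section]
\newtheorem{rmk}{Remark}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lm}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\A}{\mathcal A}
\newcommand{\D}{\mathcal D}
\newcommand{\N}{\mathcal N}
\newcommand{\bz}{\mathbf z}
\newcommand{\by}{\mathbf y}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\bzeta}{\boldsymbol\zeta}
\newcommand{\hZ}{\widehat Z}
\newcommand{\one}{\mathbf 1}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{\textbf{Carleman Estimates without Boundary Observation for Backward Stochastic Parabolic Equations with Dynamic Boundary Conditions and Applications}}
\author{Claude}
\date{Autonomous unpublished manuscript}

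\begin{document}
\maketitle

\begin{abstract}
We prove a Carleman estimate for backward stochastic parabolic equations with dynamic boundary conditions in which the boundary correction term is estimated instead of being observed. The bulk diffusion matrix is adapted, symmetric, Lipschitz and uniformly elliptic. The surface equation is variational and stochastically parabolic; it may be degenerate or nonlocal and may contain transport noise. Its dissipation at frequency $\kappa$ is measured by a convex rate $m(\kappa)$, with $m(\kappa)/\kappa^2$ nonincreasing, and we require $\int_1^\infty d\kappa/m(\kappa)<\infty$. In the setting of Boulite, Elgrou, Maniar and Rhandi, the estimate implies theirs and gains one power of the large parameter on each surface source. As an application, the forward system is null controllable in any time by a localized drift control and a bulk diffusion control, with no control on the boundary. The integral condition is optimal: for every rate violating it, we construct a system in the disk that is not null controllable, in any time, from interior regions staying away from a radius. Finally, for the surface diffusivity $\delta|x_N|^\alpha$ on the unit sphere of $\mathbb R^N$, with $N\ge3$, $\alpha\ge0$ and $\delta,T$ small, null controllability holds exactly when $\alpha<1$, and the logarithm of its cost is then of order $(\delta T)^{-1/(1-\alpha)}$.
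\end{abstract}

\section{Introduction and Main Results}

Throughout, $T>0$ is the time horizon and $G\subset\mathbb R^N$, $N\ge2$, is a bounded connected open set. Its boundary $\Gamma$ is of class $C^4$ and has outward unit normal $\nu$. Given a nonempty open set $G_0\Subset G$, we write
\[
Q=(0,T)\times G,\qquad \Sigma=(0,T)\times\Gamma,\qquad Q_0=(0,T)\times G_0 .
\]
We work with a real Brownian motion $W$ on a complete probability space $(\Omega,\mathcal F,\mathbb P)$ and with its augmented natural filtration $\{\mathcal F_t\}$. ``Adapted'' means progressively measurable, in the strong sense for operator-valued processes. The subscript in $L^2_{\mathcal F}$ and $L^\infty_{\mathcal F}$ indicates adapted processes.

Let $\mathbb L^2=L^2(G)\times L^2(\Gamma)$. Its elements are written in bold type, as in $\bz=(z,z_\Gamma)$ and $\bZ=(Z,\hZ)$. The subscripts $G$ and $\Gamma$ on norms and inner products refer to $L^2(G)$ and $L^2(\Gamma)$. We set $\Lambda=(1-\Delta_\Gamma)^{1/2}$ and $\|g\|_{H^s(\Gamma)}=\|\Lambda^sg\|_\Gamma$ for $0\le s\le1$.

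\begin{df}
A \emph{rate} is a convex function $m:[0,\infty)\to[0,\infty)$ such that $m(\kappa)=\kappa$ on $[0,1]$ and $m(\kappa)/\kappa^2$ is nonincreasing on $(0,\infty)$.
\end{df}

For any rate, $m(\kappa)/\kappa$ is nondecreasing, and $\kappa\le m(\kappa)\le\kappa^2$ for $\kappa\ge1$. We fix a rate $m$ and constants $\beta_0>0$, $M\ge1$, and make the following assumptions.
\begin{enumerate}
\item[(H1)] The matrix $\A(t,x,\omega)$ is symmetric and adapted, and almost surely $\A\ge\beta_0I$ and $\|\A\|_{W^{1,\infty}(Q)}\le M$.
\item[(H2)] $V$ is a separable Hilbert space with $H^1(\Gamma)\subset V\subset L^2(\Gamma)$ and $\|g\|_\Gamma\le\|g\|_V\le M\|g\|_{H^1(\Gamma)}$. The linear operators $\D(t,\omega):V\to V'$ and $\N(t,\omega):V\to L^2(\Gamma)$ are adapted, have norms at most $M$, and satisfy
\[
2\langle\D g,g\rangle-\|\N g\|_\Gamma^2\ge\beta_0\|g\|_V^2-M\|g\|_\Gamma^2,\qquad g\in V .
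\]
\item[(H3)] Let $\mathbb V=\{\bz\in H^1(G)\times V: z_\Gamma=z|_\Gamma\}$, with $\|\bz\|_{\mathbb V}^2=\|\nabla z\|_G^2+\|z_\Gamma\|_V^2$. Then
\[
\|z_\Gamma\|^2_{H^{1/2}(\Gamma)}\le M\Big(\kappa\|z_\Gamma\|_\Gamma^2+\frac{\kappa}{m(\kappa)}\|\bz\|_{\mathbb V}^2\Big),\qquad \bz\in\mathbb V,\quad\kappa\ge1 .
\]
\end{enumerate}
Assumption (H3) expresses that a boundary oscillation of frequency $\kappa$ is dissipated at least at a rate comparable to $m(\kappa)$. The following examples are checked in Section~\ref{s2}. In the last three, $\N=0$, $0<\delta\le1$, and $V$ is the completion of $H^1(\Gamma)$ for the norm $(\|g\|_\Gamma^2+\langle\D g,g\rangle)^{1/2}$.
\begin{enumerate}
\item[(E1)] $V=H^1(\Gamma)$, $\D=-\nabla_\Gamma\cdot(\A_\Gamma\nabla_\Gamma)$ and $\N=\widetilde B\cdot\nabla_\Gamma+\widetilde b$, with bounded adapted coefficients such that $2\A_\Gamma\eta\cdot\eta-(\widetilde B\cdot\eta)^2\ge c|\eta|^2$ for some $c>0$ and all tangent vectors $\eta$. Here $m(\kappa)=\max(\kappa,\kappa^2)$.
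\item[(E2)] $\D=\delta(-\Delta_\Gamma)^s$ with $1/2<s\le1$. Here $m(\kappa)=\max(\kappa,\delta\kappa^{2s})$.
\item[(E3)] $G$ is the unit ball and $\D=-\delta\nabla_\Gamma\cdot(|x_N|^\alpha\nabla_\Gamma)$ with $0\le\alpha<1$. Here $m(\kappa)=\max(\kappa,\delta\kappa^{2-\alpha})$.
\item[(E4)] $\D=m(\Lambda)$ for any rate $m$, for instance $m(\kappa)=\kappa(1+p^{-1}\log^+\kappa)^p$ with $p\ge1$.
\end{enumerate}

We study the backward system
\begin{equation}\label{back}
\begin{cases}
dz+\nabla\cdot(\A\nabla z)\,dt=(F_1+\nabla\cdot F)\,dt+Z\,dW(t)&\text{in }Q,\\
dz_\Gamma-\D^*z_\Gamma\,dt+\N^*\hZ\,dt-\partial_\nu^\A z\,dt=(F_2-F\cdot\nu+F_3)\,dt+\hZ\,dW(t)&\text{on }\Sigma,\\
z_\Gamma=z|_\Gamma&\text{on }\Sigma,\\
\bz(T)=\bz_T\in L^2_{\mathcal F_T}(\Omega;\mathbb L^2),
\end{cases}
\end{equation}
where $\partial_\nu^\A z=\A\nabla z\cdot\nu$. The sources $F_1,F,F_2,F_3$ are square integrable adapted processes with values in $L^2(G)$, $L^2(G;\mathbb R^N)$, $L^2(\Gamma)$ and $V'$, respectively. Solutions are understood in the weak sense of Section~\ref{s2}.

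The weights are built from the function of Fursikov and Imanuvilov \cite{FI}.

\begin{lm}\label{psi}
If $G_1\Subset G$ is open and nonempty, there is $\psi\in C^2(\overline G)$ which is positive in $G$, vanishes on $\Gamma$, and has no critical point in $\overline G\setminus G_1$.
\end{lm}

Fix nonempty open sets $G_1\Subset\mathcal B\Subset G$ and such a function $\psi$. For $\mu\ge1$ and a time profile $\gamma(t)$, put
\begin{equation}\label{weights}
E_\mu=e^{2\mu\|\psi\|_\infty},\qquad \theta=e^{\gamma(e^{\mu\psi}-E_\mu)},\qquad \xi=\mu\gamma e^{\mu\psi},\qquad \theta_\Gamma=e^{\gamma(1-E_\mu)},\qquad\tau=\mu\gamma .
\end{equation}
Thus $\theta_\Gamma\le\theta$ and $\tau\le\xi$ are the boundary values of $\theta$ and $\xi$. We call $\gamma\in W^{2,\infty}_{\rm loc}(0,T)$ \emph{$(\mu,\lambda_0)$-admissible} if it tends to $+\infty$ at $0$ and at $T$, and
\begin{equation}\label{adm}
\gamma\ge\lambda_0,\qquad \lambda_0E_\mu|\gamma'|\le m(\gamma),\qquad \lambda_0E_\mu|\gamma''|\le\gamma^3 .
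\end{equation}
By the second inequality, such a profile can exist only under the Osgood condition
\begin{equation}\label{osg}
\int_1^\infty\frac{d\kappa}{m(\kappa)}<\infty .
\end{equation}
Conversely, under \eqref{osg} admissible profiles exist for every $T$ (Lemma~\ref{profile}). We collect the bulk observations and sources in
\[
\mathcal R=\E\iint_Q\theta^2\Big(\mu\xi^3\one_{\mathcal B}\,z^2+F_1^2+\xi^2|F|^2+\xi^2\one_{\{2\tau\psi\ge1\}}Z^2\Big)dx\,dt .
\]
Our first main result is the following Carleman estimate.

\begin{thm}\label{main}
Assume \textup{(H1)--(H3)} and \eqref{osg}. There are $\mu_0,\lambda_0,C\ge1$, depending only on $G,\mathcal B,\psi,\beta_0,M$ and not on $T$ or $m$, such that for every $\mu\ge\mu_0$ and every $(\mu,\lambda_0)$-admissible $\gamma$, each weak solution of \eqref{back} satisfies
\begin{equation}\label{carl}
\begin{aligned}
&\mu\,\E\iint_Q\theta^2\big(\xi^3z^2+\xi|\nabla z|^2\big)dx\,dt
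+\E\int_0^T\theta_\Gamma^2\tau^3\Big(\|z_\Gamma\|_\Gamma^2+\frac{\|z_\Gamma\|_V^2+\|\hZ\|_\Gamma^2}{m(\tau)}\Big)dt\\
&\qquad\le C\,\mathcal R+C\,\E\int_0^T\theta_\Gamma^2\tau^3\Big(\frac{\|F_2\|_\Gamma^2}{m(\tau)^2}+\frac{\|F_3\|_{V'}^2}{m(\tau)}\Big)dt .
\end{aligned}
\end{equation}
\end{thm}

For second-order surface diffusion, the usual time profile is admissible.

\begin{cor}\label{classical}
Assume \textup{(H1)} and \textup{(E1)}, and let $F_3=\nabla_\Gamma\cdot F_\Gamma$ with $F_\Gamma\in L^2_{\mathcal F}(0,T;L^2(\Gamma;\mathbb R^N))$. If $\mu\ge\mu_0$, $\lambda\ge2\lambda_0(E_\mu T+T^2)$ and $\gamma=\lambda/(t(T-t))$, then
\begin{equation}\label{carl2}
\begin{aligned}
&\mu\,\E\iint_Q\theta^2\big(\xi^3z^2+\xi|\nabla z|^2\big)dx\,dt+\E\iint_\Sigma\theta^2\big(\xi^3z_\Gamma^2+\xi|\nabla_\Gamma z_\Gamma|^2+\xi\hZ^2\big)d\sigma\,dt\\
&\qquad\le C\,\mathcal R+C\,\E\iint_\Sigma\theta^2\big(\xi^{-1}F_2^2+\xi|F_\Gamma|^2\big)d\sigma\,dt .
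\end{aligned}
\end{equation}
\end{cor}

The closest earlier result is Theorem~1.1 of Boulite, Elgrou, Maniar and Rhandi \cite{BEMR}. It concerns $\N=0$ and deterministic, time-independent, symmetric matrices $\A\in C^2$ and $\A_\Gamma\in C^1$. Its weights and parameter range are those of Corollary~\ref{classical}, our $\xi$ being $\lambda\mu\varphi$ there, and the surface part of its right-hand side is
\[
\E\iint_\Sigma\theta^2\big(F_2^2+\xi^2|F_\Gamma|^2+\xi^2\hZ^2\big)d\sigma\,dt .
\]
Corollary~\ref{classical} therefore implies that theorem. Theorem~\ref{main} strengthens it in three ways.
\begin{enumerate}
\item The process $\hZ$ is no longer observed. It appears on the left, and the weight of $Z$ is not increased.
\item Each surface source has a weight smaller by the factor $\xi$.
\item Smooth, uniformly elliptic surface diffusion is replaced by (H2), (H3) and \eqref{osg}. The last condition cannot be relaxed, by Theorem~\ref{sharp} below.
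\end{enumerate}

The proof has two ingredients.
\begin{itemize}
\item In the bulk we use a weighted identity of the type of Tang and Zhang \cite{TZ}, with a weight made more convex in a boundary layer of width $1/\tau$. The solution can then be cut off in this layer with no loss, and no boundary condition is needed. Additional convexification is a known way to strengthen Carleman estimates, see \cite{KT}. Deterministic estimates with $H^{-1}$ sources and nonhomogeneous boundary data are proved in \cite{IPY}.
\item At the boundary we apply It\^o's formula to the squared $\mathbb L^2$-distance from $\bz$ to a subspace of boundary layer profiles. At frequency $\kappa$, this reduces the weight of $\|z_\Gamma\|_\Gamma^2$ in the energy from $1$ to $\kappa/m(\kappa)$. The functional is nonnegative, so its It\^o correction has the favorable sign.
\end{itemize}

We apply Theorem~\ref{main} to the controlled equation
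\begin{equation}\tag{CE}\label{CE}
\begin{cases}
dy-\nabla\cdot(\A\nabla y)\,dt=(a_1y+B_1\cdot\nabla y+\one_{G_0}u)\,dt+v\,dW(t)&\text{in }Q,\\
dy_\Gamma+\D y_\Gamma\,dt+\partial_\nu^\A y\,dt=(a_2y_\Gamma+B_2y_\Gamma)\,dt+\N y_\Gamma\,dW(t)&\text{on }\Sigma,\\
y_\Gamma=y|_\Gamma&\text{on }\Sigma,\\
\by(0)=\by_0\in\mathbb L^2 .
\end{cases}
\end{equation}
The coefficients $a_1,B_1,a_2$ are bounded and adapted. So is the family of operators $B_2:V\to L^2(\Gamma)$, which in (E1) may be a surface convection term. The controls are $u\in L^2_{\mathcal F}(0,T;L^2(G_0))$ and $v\in L^2_{\mathcal F}(0,T;L^2(G))$, and the surface equation contains no control. The \emph{cost} $\mathcal K_T\in[0,\infty]$ is the infimum of the constants $\mathcal K$ such that every $\by_0$ can be steered to $\by(T)=0$, almost surely, with
\[
\E\iint_{Q_0}u^2\,dx\,dt+\E\iint_Qv^2\,dx\,dt\le\mathcal K\|\by_0\|_{\mathbb L^2}^2 .
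\]
Under \eqref{osg}, we define a decreasing bijection $R$ of $(0,\infty)$ by $\int_{R(t)}^\infty d\kappa/m(\kappa)=t$. Our second main result reads as follows.

\begin{thm}\label{null}
Assume \textup{(H1)--(H3)} and \eqref{osg}. Then \eqref{CE} is null controllable for every $T>0$ and every nonempty open $G_0\Subset G$. Moreover $\mathcal K_T\le\exp(CK_T)$, where $C=C(G,G_0,\beta_0,M)$, $b_2=\|a_2\|_\infty+\|B_2\|_\infty^2$ and
\[
K_T=1+R(T/C)+\|a_1\|_\infty^{2/3}+\|B_1\|_\infty^2+m^{-1}(b_2)+T\big(1+\|a_1\|_\infty+\|B_1\|_\infty^2+b_2\big).
\]
The control $v(t)$ can be taken compactly supported in $G$ for each $t\in(0,T)$.
\end{thm}

\begin{cor}\label{cost}
Under \textup{(H1)} and \textup{(E1)},
\[
\mathcal K_T\le\exp\Big(C\Big[1+\frac1T+\|a_1\|_\infty^{2/3}+\|B_1\|_\infty^2+\|a_2\|_\infty^{1/2}+\|B_2\|_\infty\Big]\Big).
\]
\end{cor}

In comparison, \cite[Theorem~1.2]{BEMR} uses a third control $v_2\,dW(t)$ on the whole of $\Gamma$, and its exponent contains $\|a_2\|_\infty^{2/3}+\|B_2\|_\infty^2$. Our third main result shows that \eqref{osg} is optimal, and that so is the term $R(T/C)$ for power rates.

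\begin{thm}\label{sharp}
Let $G$ be the unit ball, $\A=I$, and let $a_1,a_2,B_1,B_2,\N$ vanish.
\begin{enumerate}
\item[\textup{(i)}] Let $N=2$ and let $m$ be a rate for which \eqref{osg} fails. There is a Fourier multiplier $\D e^{ij\vartheta}=d_{|j|}e^{ij\vartheta}$ with $m(j)\le d_j\le16m(j)$, satisfying \textup{(H2)} and \textup{(H3)}, with the following property. If $\overline{G_0}$ does not meet the radius $[-1,0]\times\{0\}$, then \eqref{CE} is not null controllable, whatever the time $T>0$.
\item[\textup{(ii)}] Let $\D=-\delta\nabla_\Gamma\cdot(|x_N|^\alpha\nabla_\Gamma)$, with $V$ defined as in \textup{(E3)}. Assume that $N\ge3$ and $\alpha\ge0$, or that $N=2$ and $\alpha=0$. There are $\delta_0,T_0,c,C>0$, depending on $N,\alpha,G_0$, such that the following holds for $0<\delta\le\delta_0$ and $0<T\le T_0$. If $\alpha\ge1$, then \eqref{CE} is not null controllable. If $\alpha<1$, then
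\[
\exp\big(c\,(\delta T)^{-1/(1-\alpha)}\big)\le\mathcal K_T\le\exp\big(C\,(\delta T)^{-1/(1-\alpha)}\big).
\]
\end{enumerate}
The negative statements and the lower bound persist if a control $v_2\,dW(t)$ is added to the surface equation.
\end{thm}

For deterministic equations with uniformly elliptic surface diffusion, null controllability is due to Maniar, Meyries and Schnaubelt \cite{MMS}; later developments are surveyed in \cite{CM}. For stochastic equations with Dirichlet conditions, the Carleman approach originates in \cite{BRT,TZ}, and the pair of drift and diffusion controls was introduced in \cite{TZ}. Dynamic boundary conditions were treated with three controls in \cite{BBEM,BEMR}. The recent lifting method of L\"u and Wang \cite{LW2} assumes that the diffusion control operator has a right inverse, which the operator $v\mapsto(v,0)$ in \eqref{CE} does not.

Conditions that separate superlinear from linear dissipation are familiar for fractional heat equations. We mention the use of M\"untz's theorem by Micu and Zuazua \cite{MZ}, and the logarithmic refinement of the Lebeau--Robbiano method by Duyckaerts and Miller \cite{DMi}. The idea of disproving observability by complex analysis, away from a radius of a disk, comes from Koenig \cite{K1}; see also \cite{K2}. We implement it with a summation formula of Lindel\"of type.

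We add three remarks on the scope of the results.

\begin{rmk}
Corollary~\ref{classical} does not require $\A_\Gamma\nabla_\Gamma z_\Gamma$ and $F_\Gamma$ to be tangential, a case left open in \cite[Remark~1.1]{BEMR} (see also \cite[Open problem~4.3]{CM}). For a general field $f$, the weak tangential divergence is given by
\[
\langle\nabla_\Gamma\cdot f,g\rangle=-\int_\Gamma f\cdot\nabla_\Gamma g\,d\sigma+\int_\Gamma(\nabla_\Gamma\cdot\nu)(f\cdot\nu)g\,d\sigma .
\]
The last integral is at most $C\|f\|_\Gamma\|g\|_\Gamma$ in absolute value. Hence $\|\nabla_\Gamma\cdot F_\Gamma\|_{V'}\le C\|F_\Gamma\|_\Gamma$, and \textup{(H2)} still holds by Young's inequality.
\end{rmk}

\begin{rmk}
We do not remove the bulk control $v$. A drift control alone is known to suffice in special situations, such as space-independent coefficients \cite{Lu} or an analytic noise coefficient on the torus \cite{LW1}. With Dirichlet conditions it can fail for a smooth noise coefficient, as shown by Huang and Liu \cite{HL}.
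\end{rmk}

\begin{rmk}
By Theorems~\ref{null} and~\ref{sharp}\textup{(i)}, all systems satisfying \textup{(H1)--(H3)} with a given rate $m$ are null controllable if and only if \eqref{osg} holds. For the logarithmic rates in \textup{(E4)}, this means $p>1$. This is a statement about the class. We do not claim that every individual system whose rate violates \eqref{osg} fails to be controllable.
\end{rmk}

Section~\ref{s2} contains the preliminaries. The bulk estimate is proved in Section~\ref{s3}, and Theorem~\ref{main} in Section~\ref{s4}. Theorems~\ref{null} and~\ref{sharp} are proved in Sections~\ref{s5} and~\ref{s6}. In Sections~\ref{s3} and~\ref{s4}, the positive constants $c,C$ depend only on $G,\mathcal B,\psi,\beta_0,M$. We omit the measures in integrals when no confusion can arise.

\section{Preliminaries and Well-Posedness Results}\label{s2}

We use the following standard facts. See \cite{KR} for the forward equation and It\^o's formula, and \cite{DM} for the backward equation.

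\begin{prop}\label{wp}
Let $\mathcal V\subset\mathcal X\subset\mathcal V'$ be a Gelfand triple of separable Hilbert spaces. Let $A:\mathcal V\to\mathcal V'$ and $B:\mathcal V\to\mathcal X$ be uniformly bounded adapted linear operators with $2\langle Ax,x\rangle-\|Bx\|_{\mathcal X}^2\ge c\|x\|_{\mathcal V}^2-C\|x\|_{\mathcal X}^2$. Let $f\in L^2_{\mathcal F}(0,T;\mathcal V')$, $g\in L^2_{\mathcal F}(0,T;\mathcal X)$, $y_0\in\mathcal X$ and $z_T\in L^2_{\mathcal F_T}(\Omega;\mathcal X)$. Then the equations
\[
dy+Ay\,dt=f\,dt+(By+g)\,dW,\quad y(0)=y_0;\qquad dz=(A^*z-B^*Z+f)\,dt+Z\,dW,\quad z(T)=z_T,
\]
have unique solutions with $y,z\in L^2_{\mathcal F}(\Omega;C([0,T];\mathcal X))\cap L^2_{\mathcal F}(0,T;\mathcal V)$ and $Z\in L^2_{\mathcal F}(0,T;\mathcal X)$, depending continuously on the data. Furthermore, if $x\in L^2_{\mathcal F}(\Omega;C([0,T];\mathcal X))\cap L^2_{\mathcal F}(0,T;\mathcal V)$ and $dx=f\,dt+g\,dW$, then $\frac d{dt}\E\|x\|_{\mathcal X}^2=\E\big(2\langle f,x\rangle+\|g\|^2_{\mathcal X}\big)$.
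\end{prop}

The space $\mathbb V$ embeds continuously and densely in $\mathbb L^2$. Define
\[
\mathfrak a(\by,\bz)=\int_G\A\nabla y\cdot\nabla z+\langle\D y_\Gamma,z_\Gamma\rangle,\qquad
\langle\mathbf f,\bzeta\rangle=(F_1,\zeta)_G-(F,\nabla\zeta)_G+(F_2,\zeta_\Gamma)_\Gamma+\langle F_3,\zeta_\Gamma\rangle .
\]
A \emph{weak solution} of \eqref{back} is a pair $(\bz,\bZ)$ in the class of Proposition~\ref{wp}, for the triple $\mathbb V\subset\mathbb L^2\subset\mathbb V'$, such that $\bz(T)=\bz_T$ and
\begin{equation}\label{weak}
d\langle\bz,\bzeta\rangle=\big[\mathfrak a(\bzeta,\bz)-(\N\zeta_\Gamma,\hZ)_\Gamma+\langle\mathbf f,\bzeta\rangle\big]dt+\langle\bZ,\bzeta\rangle\,dW,\qquad\bzeta\in\mathbb V .
\end{equation}
In the setting of \cite{BEMR} this is the notion used there. Solutions of \eqref{CE} are defined in the same way. By (H1), (H2) and Proposition~\ref{wp}, both systems are well posed, also with the lower-order terms considered below. The inequality $2ab\le(1+\eta)a^2+(1+\eta)^{-1}b^2$, with $\eta=\beta_0/(2M^2)$, gives
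\begin{equation}\label{coer}
2\mathfrak a(\bz,\bz)-2(\N z_\Gamma,\hZ)_\Gamma+\|\hZ\|_\Gamma^2\ge c_*\big(\|\bz\|_{\mathbb V}^2+\|\hZ\|_\Gamma^2\big)-M\|z_\Gamma\|_\Gamma^2,
\end{equation}
where $c_*=c_*(\beta_0,M)>0$.

Write $L=\nabla\cdot(\A\nabla)$. An \emph{interior solution} of
\begin{equation}\label{int}
dz+Lz\,dt=(F_1+\nabla\cdot F)\,dt+Z\,dW
\end{equation}
is a pair $z\in L^2_{\mathcal F}(\Omega;C([0,T];L^2(G)))\cap L^2_{\mathcal F}(0,T;H^1(G))$, $Z\in L^2_{\mathcal F}(0,T;L^2(G))$ satisfying \eqref{int} against test functions in $H_0^1(G)$. The bulk part of a weak solution is an interior solution. If $\rho$ is the square of a deterministic $C^1$ function $\rho_0$ and $\rho_0z$ takes values in $H_0^1(G)$, It\^o's formula for $\rho_0z$ yields
\begin{equation}\label{energy}
\frac d{dt}\E\int_G\rho z^2=\E\int_G\big[\rho_tz^2+2(\A\nabla z-F)\cdot\nabla(\rho z)+2\rho zF_1+\rho Z^2\big].
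\end{equation}

Near $\Gamma$ we use the coordinates $x=x'-s\nu(x')$, where $x'\in\Gamma$ and $s=\operatorname{dist}(x,\Gamma)<s_0$. Then $dx=J\,d\sigma\,ds$, with $J$ of class $C^1$ and bounded above and below, and $|\nabla w|^2$ is comparable to $|\partial_sw|^2+|\nabla_\Gamma w|^2$. Lemma~\ref{psi} also gives $\psi\ge c_0\operatorname{dist}(\cdot,\Gamma)$ in $G$ for some $c_0>0$.

\begin{lm}\label{ex}
Examples \textup{(E1)--(E4)} satisfy \textup{(H2)} and \textup{(H3)}, with constants independent of $\delta$.
\end{lm}

\begin{proof}
Assumption (H2) follows from the definitions, with Young's inequality in (E1). In (E4), (H3) follows from the spectral inequality $\Lambda\le\kappa+\kappa\,m(\Lambda)/m(\kappa)$.

Suppose now that $\delta\|g\|_{H^s(\Gamma)}^2\le C\|g\|_V^2$ with $s>1/2$. Since $\Lambda\le\kappa+\kappa^{1-2s}\Lambda^{2s}$, (H3) holds for $m(\kappa)=\max(\kappa,\delta\kappa^{2s})$ whenever $\delta\kappa^{2s}\ge\kappa$. For the other values of $\kappa$, it follows from the trace theorem. This settles (E1) and (E2).

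In (E3), let $s=1-\alpha/2$. As $\alpha/2<1/2$, Hardy's inequality \cite[Chapter~1, Section~11]{LM} gives $\||x_N|^{-\alpha/2}f\|_\Gamma\le C\|f\|_{H^{\alpha/2}(\Gamma)}$. Applying it to the components of $\nabla_\Gamma\Lambda^{-\alpha}g$, we get, for $g\in H^1(\Gamma)$,
\[
\|g\|_{H^s(\Gamma)}^2=(g,\Lambda^{-\alpha}g)_\Gamma+(\nabla_\Gamma g,\nabla_\Gamma\Lambda^{-\alpha}g)_\Gamma\le\|g\|_\Gamma^2+C\big\||x_N|^{\alpha/2}\nabla_\Gamma g\big\|_\Gamma\|g\|_{H^s(\Gamma)} .
\]
Hence $\delta\|g\|_{H^s(\Gamma)}^2\le C\|g\|_V^2$, and the previous case applies.
\end{proof}

\section{Intermediate Carleman Estimate without Boundary Conditions}\label{s3}

Let $0<\varepsilon\le1/2$, let $\mu,\lambda_0\ge1/\varepsilon$, and let $\gamma$ be $(\mu,\lambda_0)$-admissible. Since $m(\gamma)\le\gamma^2$, we have
\begin{equation}\label{basic}
\mu\le\varepsilon\tau,\qquad E_\mu|\gamma'|\le\varepsilon\gamma^2,\qquad E_\mu|\gamma''|\le\varepsilon\gamma^3 .
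\end{equation}
For fixed $\mu$ and $k$, the function $\theta\xi^k$ is bounded on $Q$, so the weighted integrals below are finite. We modify $\log\theta$ by a bounded function, and set
\[
\phi=\log\theta+\frac1{2\varepsilon}e^{-\varepsilon\tau\psi},\qquad p=\xi-\frac\tau2e^{-\varepsilon\tau\psi},\qquad q=\mu\xi+\frac\varepsilon2\tau^2e^{-\varepsilon\tau\psi}.
\]
Then $\nabla\phi=p\nabla\psi$, $\nabla p=q\nabla\psi$ and $\nabla q=(\mu^2\xi-\frac12\varepsilon^2\tau^3e^{-\varepsilon\tau\psi})\nabla\psi$. Using \eqref{basic}, the identity $\partial_t(\varepsilon\tau\psi)=(\gamma'/\gamma)\varepsilon\tau\psi$ and the boundedness of $ye^{-y}$ and $y^2e^{-y}$ for $y\ge0$, we obtain
\begin{equation}\label{pq}
\begin{gathered}
\xi/2\le p\le\xi,\qquad 1/\varepsilon\le\xi\le\varepsilon q,\qquad q\le2\varepsilon\xi^2,\qquad|\nabla q|\le C\varepsilon\xi q,\\
|\phi_t|\le C\varepsilon\xi^2,\qquad|p_t|\le C\xi^2,\qquad|\phi_{tt}|\le C\xi^3,
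\end{gathered}
\end{equation}
with $C$ independent of $\varepsilon$. Since $\theta\ge\theta_\Gamma e^{\tau\psi}$, we also have
\begin{equation}\label{gain}
q\ge\mu\xi,\qquad\theta^2q\ge\frac\varepsilon2\,\theta_\Gamma^2\tau^2e^{\tau\psi}.
\end{equation}
The second inequality is the purpose of the modification. Put
\[
\mathcal I(z)=\E\iint_Q\theta^2q\big(|\nabla z|^2+\xi^2z^2\big).
\]

\begin{lm}\label{compact}
There is $\varepsilon\in(0,1/2]$, depending only on $G,\mathcal B,\psi,\beta_0,M$, such that the following holds for $\mu,\lambda_0\ge1/\varepsilon$. If $(z,Z)$ is an interior solution with $F=0$, and $z,Z,F_1$ vanish outside a deterministic compact subset of $Q$, then
\[
\mathcal I(z)\le C\,\E\iint_Q\theta^2\big(\mu\xi^3\one_{\mathcal B}z^2+F_1^2+\xi^2Z^2\big).
\]
\end{lm}

\begin{proof}
\textbf{Step 1. A weighted identity.} We may assume that $z,Z,F_1$ are mollifications in $x$ of such processes. Indeed, by Friedrichs' lemma \cite[Lemma~17.1.5]{Ho}, the commutator of $L$ with a mollifier, applied to a compactly supported $z\in H^1(G)$, is bounded in $L^2(G)$ by $C\|\nabla z\|_G$ and tends to $0$ there. Dominated convergence then gives the general case.

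Until $\varepsilon$ is chosen, all constants are independent of it. Set
\[
X=\A\nabla\psi,\qquad a=X\cdot\nabla\psi,\qquad U=p^2a-\phi_t,\qquad h=e^\phi z,\qquad H=e^\phi Z,\qquad\mathsf e=q\big(|\nabla h|^2+\xi^2h^2\big).
\]
Since $L\phi=qa+p\nabla\cdot X$, we have $dh+(I_1+I_2)\,dt=f\,dt+H\,dW$, where
\[
I_1=Lh+Uh,\qquad I_2=-2pX\cdot\nabla h-2qah,\qquad f=e^\phi F_1+(p\nabla\cdot X-qa)h .
\]
It\^o's formula for $\int_G(\A\nabla h\cdot\nabla h-Uh^2)$ gives
\[
2\,\E\iint_Q(I_1^2+I_1I_2)=\E\iint_Q\big(2I_1f-\A_t\nabla h\cdot\nabla h+U_th^2-\A\nabla H\cdot\nabla H+UH^2\big).
\]
By \eqref{pq}, $|U|\le C\xi^2$, $|U_t|\le C\xi^3$ and $f^2\le2e^{2\phi}F_1^2+C\varepsilon\mathsf e$. Therefore
\begin{equation}\label{upper}
\E\iint_QI_1I_2\le C\,\E\iint_Q\big[e^{2\phi}(F_1^2+\xi^2Z^2)+\varepsilon\mathsf e\big].
\end{equation}

\textbf{Step 2. The cross term.} Integration by parts yields
\begin{align*}
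\int_GLh\,(-2pX\cdot\nabla h)&=\int_G\big[2q(X\cdot\nabla h)^2-qa\,\A\nabla h\cdot\nabla h+O(\xi)|\nabla h|^2\big],\\
\int_GLh\,(-2qah)&=\int_G\big[2qa\,\A\nabla h\cdot\nabla h+2h\,\A\nabla h\cdot\nabla(qa)\big],\\
\int_GUh\,I_2&=\int_G\big[pX\cdot\nabla U-qaU+pU\nabla\cdot X\big]h^2=\int_G\big[p^2qa^2+qa\phi_t+O(\xi^3)\big]h^2 .
\end{align*}
In the last line we used $X\cdot\nabla U=2pqa^2+p^2X\cdot\nabla a-p_ta$. By \eqref{pq}, $|\nabla(qa)|\le C\varepsilon\xi q$, and so
\[
\int_GI_1I_2\ge\int_G\big[qa\,\A\nabla h\cdot\nabla h+qp^2a^2h^2-C\varepsilon\mathsf e\big].
\]
We have $a\ge0$ in $G$ and $a\ge c$ outside $G_1$. Combining this with \eqref{upper} and fixing $\varepsilon$ small, we get
\[
\E\iint_Q\mathsf e\le C\,\E\iint_Q\big[\one_{G_1}\mathsf e+e^{2\phi}(F_1^2+\xi^2Z^2)\big].
\]
Now that $\varepsilon$ is fixed, $e^\phi$ is comparable to $\theta$, and $\mathsf e$ is comparable to $\theta^2q(|\nabla z|^2+\xi^2z^2)$. On $G_1$ we have $\psi\ge c$, and hence $q\le C\mu\xi$.

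\textbf{Step 3. The local gradient.} Take $\chi_0\in C_c^\infty(\mathcal B;[0,1])$ equal to $1$ on $G_1$, and use \eqref{energy} with $\rho=\mu\theta^2\xi\chi_0^2$. We have
\[
|\rho_t|\le C\xi^2\rho,\qquad|\nabla\rho|^2\le C\rho\,\mu\theta^2\xi^3\one_{\mathcal B},\qquad2\rho|zF_1|\le\theta^2\big(F_1^2+\mu\xi^3\one_{\mathcal B}z^2\big).
\]
Young's inequality gives $\E\iint_Q\rho|\nabla z|^2\le C\,\E\iint_Q\theta^2(\mu\xi^3\one_{\mathcal B}z^2+F_1^2)$, which completes the proof.
\end{proof}

From now on $\varepsilon$ is fixed as in Lemma~\ref{compact}, and $\mu_0=1/\varepsilon$.

\begin{prop}\label{bulk}
If $\mu\ge\mu_0$ and $\lambda_0\ge C$, every interior solution of \eqref{int} satisfies
\[
\mathcal I(z)\le C\,\mathcal R+C\,\E\int_0^T\theta_\Gamma^2\tau^2\|\nabla z\|_G^2 .
\]
\end{prop}

\begin{proof}
\textbf{Step 1. The divergence source.} For large $n$, let $J_n\subset(0,T)$ be a compact interval containing $\{\gamma\le n\}$. By Proposition~\ref{wp}, there is a solution $(w,w_1)$ on $J_n$ of the Dirichlet problem
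\[
dw+Lw\,dt=(K\xi^2w+\nabla\cdot F)\,dt+w_1\,dW,\qquad w|_\Gamma=0,\qquad w(\max J_n)=0 .
\]
The weight $\rho=\theta^2\xi^2$ satisfies $|\nabla\rho|\le C\xi\rho$ and $|\rho_t|\le C\xi^2\rho$. Integrate \eqref{energy} for $w$ over $J_n$. The left-hand side is nonpositive, and the right-hand side contains $2K\xi^2\rho w^2$. For a sufficiently large constant $K$, Young's inequality gives, uniformly in $n$,
\begin{equation}\label{aux}
\E\int_{J_n}\int_G\theta^2\xi^2\big(|\nabla w|^2+\xi^2w^2+w_1^2\big)\le C\,\E\iint_Q\theta^2\xi^2|F|^2 .
\end{equation}

\textbf{Step 2. Cutting off.} Let $\chi\in C^\infty(\mathbb R;[0,1])$ vanish on $(-\infty,1/2]$ and equal $1$ on $[1,\infty)$. The function $\chi_n=(1-\chi(\gamma/n))\chi(\tau\psi)$ has compact support in $Q$, contained in $\{2\tau\psi\ge1\}$, and
\[
\tau|\nabla\chi_n|+|L\chi_n|\le C\tau^2\one_{\{\tau\psi\le1\}},\qquad|\partial_t\chi_n|\le C\tau\big(\one_{\{\tau\psi\le1\}}+\one_{\{\gamma\ge n/2\}}\big).
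\]
The process $\chi_n(z-w)$ satisfies the assumptions of Lemma~\ref{compact}, with correction term $\chi_n(Z-w_1)$ and source
\[
\chi_n(F_1-K\xi^2w)+2\A\nabla\chi_n\cdot\nabla(z-w)+(L\chi_n+\partial_t\chi_n)(z-w).
\]
Since $\mu\xi\le q\le\xi^2$, all terms involving $w$ or $w_1$, on either side of the resulting estimate, are bounded by \eqref{aux}. Thus
\[
\E\iint_{\{\gamma<n/2,\ \tau\psi>1\}}\theta^2q\big(|\nabla z|^2+\xi^2z^2\big)\le C\mathcal R+C\,\E\iint_{\{\tau\psi\le1\}}\theta^2\big(\tau^2|\nabla z|^2+\tau^4z^2\big)+C\,\E\iint_{\{\gamma\ge n/2\}}\theta^2\tau^2z^2 .
\]
The last term tends to $0$ as $n\to\infty$. On $\{\tau\psi\le1\}$ we have $\mu\psi\le1$, so $\xi\le C\tau$, $q\le C\tau^2$ and $\theta\le C\theta_\Gamma$. Adding this region to the left-hand side gives
\begin{equation}\label{layer}
\mathcal I(z)\le C\mathcal R+C\,\E\iint_{\{\tau\psi\le1\}}\theta_\Gamma^2\big(\tau^2|\nabla z|^2+\tau^4z^2\big).
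\end{equation}

\textbf{Step 3. The zero-order term in the layer.} Put $r=1/(c_0\tau)$, so that $\{\tau\psi\le1\}\subset\{s\le r\}$. Let $j\ge1$ be an integer with $(j+1)r<s_0$. Comparing $z(x',s)$ with $z(x',s+jr)$ along normal segments, we find
\[
\int_{\{s\le r\}}z^2\le C\int_{\{jr\le s\le(j+1)r\}}z^2+Cjr^2\|\nabla z\|_G^2 .
\]
On $\{s\ge jr\}$ we have $\tau\psi\ge j$. By \eqref{gain},
\[
\E\iint_{\{\tau\psi\le1\}}\theta_\Gamma^2\tau^4z^2\le Ce^{-j}\,\mathcal I(z)+Cj\,\E\int_0^T\theta_\Gamma^2\tau^2\|\nabla z\|_G^2,
\]
with $C$ independent of $j$. Fix $j$ so large that the first term can be absorbed in \eqref{layer}. The condition $(j+1)r<s_0$ holds for $\lambda_0>(j+1)/(c_0s_0)$.
\end{proof}

\section{Main Carleman Estimate: Proof of Theorem~\ref{main}}\label{s4}

It remains to absorb the gradient term in Proposition~\ref{bulk}. The usual energy $\|\bz\|_{\mathbb L^2}^2$ does not suffice: differentiating $\theta_\Gamma$ produces $E_\mu|\gamma'|\|z_\Gamma\|_\Gamma^2$, whereas only a small multiple of $\tau\|z_\Gamma\|_\Gamma^2$ can be absorbed. We therefore construct a different energy. For $\kappa\ge1$, $\bz\in\mathbb V$ and $\bZ\in\mathbb L^2$, set $r=\kappa/m(\kappa)\in[1/\kappa,1]$ and
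\[
\mathcal H_\kappa=\|\nabla z\|_G^2+r\|z_\Gamma\|_V^2+r\|\hZ\|_\Gamma^2,\qquad\mathcal M_\kappa=\kappa^2\|z\|_G^2+\kappa\|z_\Gamma\|_\Gamma^2 .
\]

\begin{prop}\label{sym}
There are constants $\kappa_0,K\ge1$ with the following property. For each $\kappa\ge\kappa_0$ there is a deterministic, time-independent orthogonal projection $P$ of $\mathbb L^2$, bounded on $\mathbb V$, such that $S=P+KrI$ and $\bzeta=S\bz$ satisfy
\begin{gather}
0\le m(\kappa)\langle S\bz,\bz\rangle\le C\mathcal M_\kappa,\label{Sa}\\
2\mathfrak a(\bzeta,\bz)-2(\N\zeta_\Gamma,\hZ)_\Gamma+\langle S\bZ,\bZ\rangle\ge c\,\mathcal H_\kappa-C\mathcal M_\kappa,\label{Sb}\\
\kappa^2\|\zeta\|_G^2+\|\nabla\zeta\|_G^2+r^{-1}m(\kappa)\|\zeta_\Gamma\|_\Gamma^2+r^{-1}\|\zeta_\Gamma\|_V^2\le C(\mathcal H_\kappa+\mathcal M_\kappa),\label{Sc}
\end{gather}
for all $\bz\in\mathbb V$ and $\bZ\in\mathbb L^2$.
\end{prop}

\begin{proof}
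\textbf{Step 1. Boundary layer profiles.} For $\kappa>\max(1,1/s_0)$, define $\mathcal E:L^2(\Gamma)\to L^2(G)$ by
\[
(\mathcal Eg)(x',s)=(1-\kappa s)_+\,(e^{-s\Lambda}g)(x'),
\]
extended by zero. Since $\int_0^\infty\|\Lambda e^{-s\Lambda}g\|_\Gamma^2\,ds=\frac12\|g\|_{H^{1/2}(\Gamma)}^2$, we have
\begin{equation}\label{lift}
\|\mathcal Eg\|_G^2\le C\kappa^{-1}\|g\|_\Gamma^2,\qquad\|\nabla\mathcal Eg\|_G^2\le C\big(\kappa\|g\|_\Gamma^2+\|g\|_{H^{1/2}(\Gamma)}^2\big).
\end{equation}
For $g\in H^{1/2}(\Gamma)$, the trace of $\mathcal Eg$ is $g$. The adjoint is $\mathcal E^*w=\int_0^{1/\kappa}(1-\kappa s)e^{-s\Lambda}(Jw)(\cdot,s)\,ds$, so
\[
\|\mathcal E^*w\|_{H^i(\Gamma)}^2\le C\kappa^{-1}\int_0^{1/\kappa}\|w(\cdot,s)\|_{H^i(\Gamma)}^2\,ds,\qquad i=0,1 .
\]
In particular, $\mathcal E^*\mathcal E$ has norm at most $C/\kappa$ on $L^2(\Gamma)$ and on $H^1(\Gamma)$. For $\kappa_0$ large, $(I+\mathcal E^*\mathcal E)^{-1}$ has norm at most $2$ on both spaces. If $w\in H_0^1(G)$, then $\int_0^{1/\kappa}\|w(\cdot,s)\|_\Gamma^2\,ds\le C\kappa^{-2}\|\nabla w\|_G^2$. Hence $k=(I+\mathcal E^*\mathcal E)^{-1}\mathcal E^*w$ satisfies
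\begin{equation}\label{kest}
\kappa^3\|k\|_\Gamma^2+\kappa\|k\|_{H^1(\Gamma)}^2+\kappa^2\|\nabla\mathcal Ek\|_G^2\le C\|\nabla w\|_G^2 .
\end{equation}
The bound on the third term follows from the other two, \eqref{lift}, and $\|k\|^2_{H^{1/2}(\Gamma)}\le\|k\|_\Gamma\|k\|_{H^1(\Gamma)}$.

\textbf{Step 2. The projection.} Let $P$ be the orthogonal projection onto the orthogonal complement of the closed subspace $\{(\mathcal Eg,g):g\in L^2(\Gamma)\}$. Then
\[
P\bz=(w-\mathcal Ek,-k),\qquad\text{where}\quad w=z-\mathcal Ez_\Gamma,\quad k=(I+\mathcal E^*\mathcal E)^{-1}\mathcal E^*w .
\]
Indeed, $\bz-(w-\mathcal Ek,-k)=(\mathcal E(z_\Gamma+k),z_\Gamma+k)$ lies in the subspace, and $\mathcal E^*(w-\mathcal Ek)-k=0$. If $\bz\in\mathbb V$, then $w\in H_0^1(G)$ and $k\in H^1(\Gamma)\subset V$, and $w-\mathcal Ek$ has trace $-k$. Thus $P$ maps $\mathbb V$ into itself, boundedly by \eqref{lift} and \eqref{kest}. As $P\bz=P(w,0)$, we also have
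\begin{equation}\label{Pz}
\kappa^2\|P\bz\|_{\mathbb L^2}^2\le\kappa^2\|w\|_G^2\le C\mathcal M_\kappa .
\end{equation}

\textbf{Step 3. Coercivity.} Put $Y=\kappa\|z_\Gamma\|_\Gamma^2+r(\|\bz\|_{\mathbb V}^2+\|\hZ\|_\Gamma^2)$, so that $Y\le\mathcal H_\kappa+\mathcal M_\kappa$. By \eqref{lift}, (H3) and $\kappa^{-1}\le r$,
\begin{equation}\label{Y}
\|\nabla\mathcal Ez_\Gamma\|_G+\kappa^{-1/2}\big(\|\bz\|_{\mathbb V}+\|\hZ\|_\Gamma\big)\le CY^{1/2},\qquad\|\nabla w\|_G\le\|\nabla z\|_G+CY^{1/2}.
\end{equation}
Using $P\bz=(z-\mathcal Ez_\Gamma-\mathcal Ek,-k)$, the bounds in (H2), \eqref{kest} and \eqref{Y}, we get
\begin{align*}
2\mathfrak a(P\bz,\bz)+2(\N k,\hZ)_\Gamma
&\ge2\beta_0\|\nabla z\|_G^2-C\|\nabla z\|_G\|\nabla\mathcal Ez_\Gamma\|_G-C\kappa^{-1/2}\|\nabla w\|_G\big(\|\bz\|_{\mathbb V}+\|\hZ\|_\Gamma\big)\\
&\ge\beta_0\|\nabla z\|_G^2-C_1Y .
\end{align*}
Add $Kr$ times \eqref{coer}, with $K\ge(C_1+1)/c_*$. Since $\langle S\bZ,\bZ\rangle\ge Kr\|\hZ\|_\Gamma^2$ and $r\le\kappa$, this proves \eqref{Sb}.

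Next, \eqref{Sa} follows from \eqref{Pz}, $m(\kappa)\le\kappa^2$ and $m(\kappa)r=\kappa$. Finally, $P\bz$ satisfies \eqref{Sc} in place of $\bzeta$, by \eqref{kest}--\eqref{Y} and the inequalities $r^{-1}\le\kappa$ and $r^{-1}m(\kappa)\le\kappa^3$. So does $Kr\bz$, because $r\le1$ and $rm(\kappa)=\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
\textbf{Step 1. Energy at a fixed scale.} Let $\kappa\ge\kappa_0$. Testing \eqref{weak} with $P\bzeta$ shows that $P\bz$ is an It\^o process in $\mathbb V'$, with correction term $P\bZ$. Apply It\^o's formula to both terms of $\langle S\bz,\bz\rangle=\|P\bz\|_{\mathbb L^2}^2+Kr\|\bz\|_{\mathbb L^2}^2$. For $0\le\rho\in C_c^1(0,T)$ and $\bzeta=S\bz$, we obtain
\[
\E\int_0^T\rho\big[2\mathfrak a(\bzeta,\bz)-2(\N\zeta_\Gamma,\hZ)_\Gamma+\langle S\bZ,\bZ\rangle\big]=-\E\int_0^T\big[\rho'\langle S\bz,\bz\rangle+2\rho\langle\mathbf f,\bzeta\rangle\big].
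\]
By \eqref{Sc}, $|\langle\mathbf f,\bzeta\rangle|^2\le C\mathcal G_\kappa(\mathcal H_\kappa+\mathcal M_\kappa)$, where
\[
\mathcal G_\kappa=\kappa^{-2}\|F_1\|_G^2+\|F\|_G^2+\frac{\kappa}{m(\kappa)^2}\|F_2\|_\Gamma^2+\frac\kappa{m(\kappa)}\|F_3\|_{V'}^2 .
\]
Together with \eqref{Sa} and \eqref{Sb}, this gives
\begin{equation}\label{fixed}
\E\int_0^T\rho\,\mathcal H_\kappa\le C\,\E\int_0^T\Big[\Big(\rho+\frac{|\rho'|}{m(\kappa)}\Big)\mathcal M_\kappa+\rho\,\mathcal G_\kappa\Big].
\end{equation}

\textbf{Step 2. Summation over scales.} Choose $0\le\chi_1\in C_c^\infty(1/2,2)$ with $\sum_{j\in\mathbb Z}\chi_1(2^{-j}x)=1$ for $x>0$. Let $0<\eta\le1/2$, assume $\lambda_0\ge\max(2\kappa_0/\eta,\eta^{-2})$, and set
\[
\rho_j=\theta_\Gamma^2\tau^2\chi_1(2^{-j}\tau),\qquad\kappa_j=\eta2^j,\qquad T_j=\{t:2^{j-1}\le\tau(t)\le2^{j+1}\}.
\]
Each $T_j$ is compact in $(0,T)$, and each $t$ lies in at most three of them. On $T_j$ we have $\kappa_0\le\eta\tau/2\le\kappa_j\le2\eta\tau\le\tau$. The monotonicity of $m(\kappa)/\kappa$ and of $m(\kappa)/\kappa^2$ gives, on $T_j$,
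\[
m(\kappa_j)\ge\frac{\eta^2}4m(\tau),\qquad\mathcal H_{\kappa_j}\ge\mathcal H_\tau,\qquad\mathcal M_{\kappa_j}\le2\eta\mathcal M_\tau,\qquad\mathcal G_{\kappa_j}\le C_\eta\mathcal G_\tau .
\]
By \eqref{adm},
\[
|\rho_j'|\le C\theta_\Gamma^2\tau^2E_\mu|\gamma'|\one_{T_j}\le C\lambda_0^{-1}m(\tau)\theta_\Gamma^2\tau^2\one_{T_j}\le Cm(\kappa_j)\theta_\Gamma^2\tau^2\one_{T_j}.
\]
Apply \eqref{fixed} to $(\rho_j,\kappa_j)$ for each nonempty $T_j$, and sum. With $C$ independent of $\eta$, we get
\begin{equation}\label{sum}
\E\int_0^T\theta_\Gamma^2\tau^2\mathcal H_\tau\le C\eta\,\E\int_0^T\theta_\Gamma^2\tau^2\mathcal M_\tau+C_\eta\,\E\int_0^T\theta_\Gamma^2\tau^2\mathcal G_\tau .
\end{equation}

\textbf{Step 3. Absorption.} The trace inequality $\tau\|z_\Gamma\|_\Gamma^2\le C(\tau^2\|z\|_G^2+\|\nabla z\|_G^2)$ and \eqref{gain} imply
\begin{equation}\label{trace}
\E\int_0^T\theta_\Gamma^2\tau^2\mathcal M_\tau\le C\,\mathcal I(z).
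\end{equation}
Proposition~\ref{bulk}, \eqref{sum} and \eqref{trace} yield
\[
\mathcal I(z)+\E\int_0^T\theta_\Gamma^2\tau^2(\mathcal H_\tau+\mathcal M_\tau)\le C\mathcal R+C\eta\,\mathcal I(z)+C_\eta\,\E\int_0^T\theta_\Gamma^2\tau^2\mathcal G_\tau .
\]
Fix $\eta$ so that $C\eta\le1/2$, and then fix $\lambda_0$ subject to the conditions above. The terms of the last integral that contain $F_1$ and $F$ are bounded by $\mathcal R$, because $\theta_\Gamma\le\theta$ and $\tau\le\xi$. Since $q\ge\mu\xi$, we obtain \eqref{carl}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{classical}]
For $\gamma=\lambda/(t(T-t))$ we have $\gamma\ge4\lambda/T^2$, $|\gamma'|\le T\gamma^2/\lambda$ and $|\gamma''|\le2T^2\gamma^3/\lambda^2$. Thus \eqref{adm} holds. It remains to insert $m(\tau)=\tau^2$ and $\|F_3\|_{V'}\le C\|F_\Gamma\|_\Gamma$ in \eqref{carl}.
\end{proof}

\section{Application to Null Controllability of System \eqref{CE}}\label{s5}

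\begin{lm}\label{profile}
Assume \eqref{osg}. Let $\lambda\ge\lambda_0\ge1$ and $c_1=1/(4\lambda_0E_\mu)$. Then $\gamma(t)=\lambda+R(c_1t)+R(c_1(T-t))$ is $(\mu,\lambda_0)$-admissible.
\end{lm}

\begin{proof}
We have $R(0+)=\infty$ and $R'=-m(R)$. Since $m'(\kappa)\le2m(\kappa)/\kappa$, it follows that $0\le R''\le2m(R)^2/R$ almost everywhere. Both $m(\kappa)$ and $m(\kappa)^2/\kappa$ are nondecreasing. Hence $|\gamma'|\le c_1m(\gamma)$ and $|\gamma''|\le4c_1^2m(\gamma)^2/\gamma\le c_1\gamma^3$.
\end{proof}

The adjoint of \eqref{CE} is \eqref{back} with
\begin{equation}\label{adj}
F_1=-a_1z,\qquad F=zB_1,\qquad F_2=-a_2z_\Gamma,\qquad F_3=-B_2^*z_\Gamma .
\end{equation}
It\^o's formula gives the duality relation
\begin{equation}\label{dual}
\E\langle\by(T),\bz_T\rangle-\langle\by_0,\bz(0)\rangle=\E\iint_{Q_0}uz+\E\iint_QvZ .
\end{equation}
Here $\bz(0)$ is deterministic, and the two terms $(\N y_\Gamma,\hZ)_\Gamma$ have cancelled.

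\begin{proof}[Proof of Theorem~\ref{null}]
\textbf{Step 1. Observability.} Apply Theorem~\ref{main} with $\mathcal B=G_0$, $\mu=\mu_0$ and the profile of Lemma~\ref{profile}, where
\[
\lambda=C_2\big(1+\|a_1\|_\infty^{2/3}+\|B_1\|_\infty^2+m^{-1}(b_2)\big),\qquad C_2\ge\lambda_0 .
\]
Then $\xi\ge\tau\ge\lambda$, and $m(\tau)\ge C_2b_2$ by convexity. For $C_2$ large, the four sources \eqref{adj} are absorbed by the zero-order terms on the left of \eqref{carl}. We have $\theta^2\xi^3\le C$ on $Q$, and $\theta\ge\theta_\Gamma\ge\exp(-E_\mu(\lambda+2R(c_1T/4)))$ on $[T/4,3T/4]$. Consequently,
\[
\E\int_{T/4}^{3T/4}\|\bz\|_{\mathbb L^2}^2\le e^{C(\lambda+R(c_1T/4))}\Big(\E\iint_{Q_0}z^2+\E\iint_Q\one_{\{2\tau\psi\ge1\}}Z^2\Big).
\]
It\^o's formula, \eqref{coer} and Young's inequality give
\[
\frac d{dt}\E\|\bz\|_{\mathbb L^2}^2\ge-C\big(1+\|a_1\|_\infty+\|B_1\|_\infty^2+b_2\big)\E\|\bz\|_{\mathbb L^2}^2 .
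\]
Moreover $1/t\le1+R(t)$, because $m(\kappa)\le\kappa^2$ for $\kappa\ge1$. This bounds the factor $2/T$ that arises from averaging over $[T/4,3T/4]$. We conclude that
\begin{equation}\label{obs}
\|\bz(0)\|_{\mathbb L^2}^2\le e^{CK_T}\Big(\E\iint_{Q_0}z^2+\E\iint_Q\one_{\{2\tau\psi\ge1\}}Z^2\Big).
\end{equation}

\textbf{Step 2. Duality.} By \eqref{obs}, the map $(z|_{Q_0},\one_{\{2\tau\psi\ge1\}}Z)\mapsto-\langle\by_0,\bz(0)\rangle$ is a well-defined linear functional, of norm at most $e^{CK_T/2}\|\by_0\|_{\mathbb L^2}$, on a subspace of the control space. Let $(u,v)$ be its Riesz representative in the closure of that subspace. Then $v=0$ where $2\tau\psi<1$. By \eqref{dual}, $\E\langle\by(T),\bz_T\rangle=0$ for every $\bz_T$, so $\by(T)=0$ almost surely.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cost}]
Let $K\ge1$ be the quantity in square brackets, and let $T'=1/K\le T$. Here $R(t)\le1/t$ and $m^{-1}(b_2)\le\sqrt{b_2}\le K$, so $K_{T'}\le CK$. Steer the state to zero at time $T'$ and extend the controls by zero.
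\end{proof}

\section{Optimality Results: Proof of Theorem~\ref{sharp}}\label{s6}

In this section $\mathfrak a$ is deterministic, symmetric and time-independent, and we allow complex-valued functions. If $\mathbf e$ is an eigenfunction of $\mathfrak a$ in $\mathbb L^2$ with eigenvalue $\lambda$, then $\bz=e^{-\lambda(T-t)}\mathbf e$ solves the adjoint system with $\bZ=0$. For solutions with $\bZ=0$, neither $v$ nor an additional control $v_2\,dW$ on $\Gamma$ contributes to \eqref{dual}. Apply \eqref{dual} to real and imaginary parts and use the uniform boundedness principle. We find that null controllability implies
\begin{equation}\label{nec}
\|\bz(0)\|_{\mathbb L^2}^2\le\mathcal K\iint_{Q_0}|z|^2
\end{equation}
for some finite $\mathcal K$ and all deterministic adjoint solutions. When the cost is finite, we may take $\mathcal K=\mathcal K_T$.

\begin{proof}[Proof of Theorem~\ref{sharp}\textup{(i)}]
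\textbf{Step 1. A holomorphic substitute for $m^{-1}$.} The function $m^{-1}$ is concave, increasing, and equal to the identity on $[0,1]$. Hence $m^{-1}(x)=bx+\int\min(x,s)\,\varpi(ds)$ for some $b\ge0$ and a finite positive measure $\varpi$ on $[1,\infty)$. For $\re\lambda>-1$, define
\[
n(\lambda)=\frac12\Big(b\lambda+\int\frac{\lambda s}{\lambda+s}\,\varpi(ds)\Big).
\]
On $[0,\infty)$ we have $n'>0$ and $\frac14m^{-1}\le n\le\frac12m^{-1}$. The right derivative of $m^{-1}$ at $x$ is $b+\varpi((x,\infty))$, and $m^{-1}(x)/\sqrt x$ is nondecreasing. Therefore
\begin{equation}\label{nprime}
n'(x)\ge\frac{b+\varpi((x,\infty))}8\ge\frac{m^{-1}(x)}{16x}\ge\frac1{16\sqrt x},\qquad x\ge1 .
\end{equation}
For $\re\lambda\ge0$, the number $\lambda s/(\lambda+s)$ has nonnegative real part and imaginary part $s^2\im\lambda/|\lambda+s|^2$. Also $\frac12(|\lambda|+s)^2\le|\lambda+s|^2\le(|\lambda|+s)^2$. It follows that $\re n(\lambda)\ge0$ and
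\begin{equation}\label{ncomplex}
\re n(\lambda)+|\im n(\lambda)|\ge n(|\lambda|),\qquad|\im n(\lambda)|\ge|\im\lambda|\,n'(|\lambda|),\qquad|n'(\lambda)|\le2n'(|\lambda|).
\end{equation}

\textbf{Step 2. The surface operator.} For integers $j\ge1$, define $\lambda_j>0$ by $n(\lambda_j)=j$. Then
\[
2m(j)\le m(2j)\le\lambda_j\le m(4j)\le16m(j).
\]
As \eqref{osg} fails, the nonincreasing function $m(\kappa)/\kappa^2$ tends to $0$. So there is $j_0\ge1$ with $\lambda_j\le j^2$ for $j\ge j_0$. For $\re\lambda\ge0$ and $0<r\le1$, consider the Bessel series
\[
\mathcal U(\lambda,r)=r^{n(\lambda)}\sum_{k\ge0}\frac{(-\lambda r^2/4)^k}{k!\,(n(\lambda)+1)\cdots(n(\lambda)+k)} .
\]
Since $|n(\lambda)+l|\ge l$ for $l\ge1$,
\begin{equation}\label{bessel}
|\mathcal U(\lambda,r)|\le r^{\re n(\lambda)}e^{\sqrt{|\lambda|}} .
\end{equation}
Let $U_j=\mathcal U(\lambda_j,\cdot)$ and $e_j=U_j(r)e^{ij\vartheta}$, in polar coordinates. Then $e_j$ is smooth on $\overline G$ and $-\Delta e_j=\lambda_je_j$. For $j\ge j_0$, the equation $(rU_j')'=(j^2/r-\lambda_jr)U_j$ shows that $U_j$ is positive and nondecreasing on $(0,1]$. The equation $(r^{2j+1}(r^{-j}U_j)')'=-\lambda_jr^{j+1}U_j$ then shows that $r^{-j}U_j$ is nonincreasing. Thus $0\le U_j'(1)/U_j(1)\le j\le m(j)$. Set
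\[
d_j=\lambda_j-U_j'(1)/U_j(1)\quad(j\ge j_0),\qquad d_j=m(j)\quad(0\le j<j_0).
\]
Then $m(j)\le d_j\le16m(j)$. Let $\D$ be the corresponding multiplier, and let $\|g\|_V^2=\sum_{j\in\mathbb Z}(1+m(|j|))|g_j|^2$, where $g_j$ are the coefficients of $g$ in the orthonormal Fourier basis. Assumption (H2) is clear, and (H3) follows from $1+|j|\le2\kappa+\kappa\,m(|j|)/m(\kappa)$.

For $j\ge j_0$ we have $\partial_\nu e_j+\D e_j=\lambda_je_j$ on $\Gamma$. The pairs $\mathbf e_j=(e_j,e_j|_\Gamma)$ are therefore mutually orthogonal eigenfunctions of $\mathfrak a$, with eigenvalues $\lambda_j$.

\textbf{Step 3. A kernel estimate.} For integers $l\ge j_0$, define $x_l>0$ by $n(x_l)=l-\frac12$, and put $x_*=x_{j_0}$. Consider the line $\re\lambda=x_*$ and the arcs $\{|\lambda|=x_l,\ \re\lambda\ge x_*\}$. We claim that, on these curves, $n(\lambda)$ stays at a fixed positive distance from $\mathbb Z$.

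On the line, $n$ takes no integer value and $|\im n|\to\infty$ at infinity, by \eqref{nprime} and \eqref{ncomplex}. On an arc, integrating $n'$ from $x_l$ gives
\[
|n(\lambda)-l+\tfrac12|\le2n'(x_l)\,\tfrac\pi2|\im\lambda|\le\pi|\im n(\lambda)| .
\]
So either $|\im n(\lambda)|\ge1/(4\pi)$ or $|n(\lambda)-l+\frac12|\le1/4$. This proves the claim, and hence $|\sin\pi n|\ge ce^{\pi|\im n|}$ on these curves.

By assumption, there is $\beta>0$ such that $0<r\le e^{-\beta}$ and $|\vartheta|\le\pi-\beta$ on $G_0$. Define
\[
H(\lambda,r,\vartheta)=\frac{\mathcal U(\lambda,r)\,e^{in(\lambda)\vartheta}}{\sin\pi n(\lambda)} .
\]
By \eqref{ncomplex} and \eqref{bessel}, on the above curves and uniformly on $G_0$,
\begin{equation}\label{kernel}
|H(\lambda,r,\vartheta)|\le C\exp\big(\sqrt{|\lambda|}-\beta\,n(|\lambda|)\big).
\end{equation}

\textbf{Step 4. Failure of observability.} For $K>1$, set
\[
g_K(\zeta)=\int_1^K\frac{\zeta}{\zeta+m(\kappa)}\,d\kappa,\qquad f_K(\lambda)=\exp\Big(-3\sqrt\lambda+\frac\beta8\,g_K(\lambda-x_*)\Big).
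\]
The function $f_K$ is holomorphic near the half-plane $\re\lambda\ge x_*$, where $|f_K(\lambda)|\le C_Ke^{-2\sqrt{|\lambda|}}$. For real $y\ne0$ and $\kappa\ge m^{-1}(|y|)$, convexity gives $m(\kappa)\ge\kappa|y|/m^{-1}(|y|)$. Splitting the integral at $m^{-1}(|y|)$, we find
\[
\re g_K(iy)=\int_1^K\frac{y^2\,d\kappa}{y^2+m(\kappa)^2}\le2m^{-1}(|y|)\le8n(|y|).
\]
With \eqref{kernel}, this shows that $|f_KH|\le Ce^{-\sqrt{|\lambda|}}$ on the line, with $C$ independent of $K$. On the arcs, the same bound holds with a constant depending on $K$. Now let
\[
\bz_K(t)=\sum_{j\ge j_0}\frac{(-1)^jf_K(\lambda_j)}{\pi n'(\lambda_j)}\,e^{-\lambda_j(T-t)}\,\mathbf e_j .
\]
By \eqref{nprime} and \eqref{bessel}, the series converges uniformly on $[0,T]\times\overline G$. It therefore defines a deterministic adjoint solution. By \eqref{ncomplex}, the only possible poles of $H$ in $\re\lambda>x_*$ are the $\lambda_j$ with $j\ge j_0$, and they are simple. The integrals over the arcs tend to zero, so the residue theorem gives, on $Q_0$,
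\[
z_K(t,r,\vartheta)=-\frac1{2\pi i}\int_{x_*-i\infty}^{x_*+i\infty}f_K(\lambda)\,e^{-\lambda(T-t)}H(\lambda,r,\vartheta)\,d\lambda .
\]
Hence $|z_K|\le C$ on $Q_0$, uniformly in $K$. On the other hand, the failure of \eqref{osg} implies that $g_K(\lambda_{j_0}-x_*)\to+\infty$ as $K\to\infty$. By orthogonality, $\|\bz_K(0)\|_{\mathbb L^2}\ge c(T)|f_K(\lambda_{j_0})|\to\infty$. Thus \eqref{nec} fails for every $T>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{sharp}\textup{(ii)}]
We take $\delta_0,T_0\le1$. For $\alpha<1$, the rate in (E3) satisfies $R(t)\le((1-\alpha)\delta t)^{-1/(1-\alpha)}$. The upper bound follows from Lemma~\ref{ex} and Theorem~\ref{null}. For any $\alpha\ge0$, the surface form is closable, because its coefficient is locally bounded below away from the equator. Hence (H2) holds and the system is well posed.

\textbf{Step 1. Eigenvalues.} Write $x_1+ix_2=\varrho e^{i\vartheta}$. The form $\mathfrak a$ is invariant under rotations in $\vartheta$, and $\mathbb V$ embeds compactly in $\mathbb L^2$. Minimizing the Rayleigh quotient among functions with angular dependence $e^{ij\vartheta}$ therefore yields a normalized eigenfunction $\mathbf e_j=(e_j,e_j|_\Gamma)$, with eigenvalue $\lambda_j\ge0$. For $N\ge3$ and $j\ge2$, use the test function
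\[
e^{ij\vartheta}\chi(2\varrho)\big(1-j(1-|x|)\big)_+\big(1-j|x_N|\big)_+,
\]
with $\chi$ as in Section~\ref{s3}. Its gradient is $O(j)$. Its support has volume $O(j^{-2})$ and meets $\Gamma$ in a set of area $O(j^{-1})$, on which $|x_N|\le1/j$. Its squared $L^2(\Gamma)$-norm is at least $c/j$. Hence
\[
\lambda_j\le C(j+\delta j^{2-\alpha}).
\]
For $N=2$ and $\alpha=0$, the same bound follows by omitting the last factor. If $\delta_0$ is small, then $\lambda_j\le j^2/2$ for all $j\ge j_1$, with $j_1$ independent of $\delta\le\delta_0$.

\textbf{Step 2. An Agmon estimate.} Let $f=\sinh(j(1-|x|)/2)$. It vanishes on $\Gamma$, and $|\nabla f|^2=\frac14j^2(1+f^2)$. We test $-\Delta e_j=\lambda_je_j$ with $f^2\overline{e_j}$, and bound the gradient from below by its angular part. This gives
\[
j^2\int_Gf^2|e_j|^2\le\int_G|\nabla(fe_j)|^2=\lambda_j\int_Gf^2|e_j|^2+\frac{j^2}4\int_G(1+f^2)|e_j|^2 .
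\]
So $\int_Gf^2|e_j|^2\le1$ for $j\ge j_1$. Put $\beta=\operatorname{dist}(G_0,\Gamma)$. After increasing $j_1$, we get $\int_{G_0}|e_j|^2\le e^{-\beta j/2}$.

\textbf{Step 3. Conclusion.} Applying \eqref{nec} to $e^{-\lambda_j(T-t)}\mathbf e_j$ gives
\[
\log\mathcal K\ge\frac{\beta j}2-C_3T(j+\delta j^{2-\alpha}),\qquad j\ge j_1 .
\]
Take $T_0\le\beta/(8C_3)$. If $\alpha\ge1$, the right-hand side is at least $\beta j/4$ for every $j\ge j_1$, so no finite $\mathcal K$ exists. If $\alpha<1$, let $j$ be the integer part of $(\beta/(8C_3\delta T))^{1/(1-\alpha)}$, which is at least $j_1$ when $T_0$ is small. Then $\log\mathcal K_T\ge\beta j/4\ge c\,(\delta T)^{-1/(1-\alpha)}$.
\end{proof}

\end{document}
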